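# The Arity of Piecewise-Linear Functions on Polyhedral Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

On $\mathbb{R}^n$, maxima of $n+1$ affine functions span all continuous piecewise-linear functions, and maxima of $n$ do not. We ask which number replaces $n+1$ when the domain is a compact polyhedron of dimension $d$ in a space of arbitrary dimension. The answer is always $d+1$ or $d+2$, and both values occur for every $d\ge1$. It is $d+1$ if the domain is locally a graph over $\mathbb{R}^d$, as is the boundary of a convex polytope. For $n+1$ generic hyperplanes through the origin of $\mathbb{R}^n$, truncated to a neighborhood of the origin, it is $n$ for odd $n$ and $n+1$ for even $n$. The obstruction in the even case is an invariant of Dehn type. For $d=1$, we characterize the functions that need three arguments.

**Index Terms**

Piecewise-linear functions, arity, polyhedra, maxout networks, Dehn invariant.

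## I. Introduction

A continuous piecewise-linear (CPWL) function $F$ has *arity at most $k$* if, on its domain, it equals a finite sum

$$F=\sum_i c_i\max(\ell_{i,1},\dots,\ell_{i,k}),\tag{1}$$

with $c_i\in\mathbb{R}$ and affine functions $\ell_{i,j}$. Wang and Sun [1] proved that every CPWL function on $\mathbb{R}^n$ has arity at most $n+1$. By [2], [3], the function $\max(0,x_1,\dots,x_n)$ attains this bound. Koutschan, Ponomarchuk and Schicho [4] determined the arity of every CPWL function on $\mathbb{R}^n$ from the iterated jumps of its gradient along flags. Thus arity gives an infinite hierarchy, in contrast to the depth of ReLU networks, where two hidden layers are now known to suffice [5].

Suppose that Eq. (1) is required only on a polyhedron $X\subset\mathbb{R}^n$ of dimension $d$, such as a triangulated curve or surface. The criterion of [4] no longer applies, because one has to minimize over all extensions of $F$. The bound of [1] gives $n+1$, or $2d+2$ after a generic projection to $\mathbb{R}^{2d+1}$. We know of no better bound in the literature. So we ask: what is the least number $a(X)$ such that every CPWL function on $X$ has arity at most $a(X)$?

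One might expect $a(X)=d+1$. After the preliminaries of Section II, we prove the following.

- In Section III: $d+1\le a(X)\le d+2$, and the upper bound is attained in every dimension.
- In Section IV: for $n+1$ generic hyperplanes through a point of $\mathbb{R}^n$, the value depends on the parity of $n$.
- In Section V: $a(X)=d+1$ if $X$ locally projects injectively to $\mathbb{R}^d$. For $d=1$, a local condition decides whether a given function has arity at most two.

For $d\ge2$, we do not have a criterion that decides between the two values for every $X$.

Several tools come from elsewhere. Lemma II.2 is a form of the Euler relation in the polytope algebra [6], and it generalizes [4, Example I.1]. Lemma II.3 uses the difference operators of ridge function theory [7], and Lemma V.2 uses Calegari's simplex functions [8]. Comparing weights under dilation is classical in scissors congruence [9] and is also used in [5]. The invariants of Section IV are modeled on the Dehn invariant and on the cocycle property of entropy, see [10].

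**Example I.1.** Let $v_1=(1,0)$, $v_2=(0,1)$, $v_3=(-1,-1)$, and let $X\subset\mathbb{R}^2$ be the union of the three segments $[-v_i,v_i]$. Near the origin, a maximum $G$ of two affine functions is an affine function plus an even function. Since $v_1+v_2+v_3=0$, we get, for small $t>0$,

$$\sum_{i=1}^3\big(G(tv_i)-G(-tv_i)\big)=0.$$

For $F=\max(0,x_1,x_2)$, this sum equals $t$. So $F$ has arity three on the one-dimensional set $X$. If the half-segment ending at $(1,1)$ is removed, then $F$ agrees with $\max(0,x_1)+\max(0,x_2)$.

## II. Piecewise-linear functions on polyhedra

**Definition II.1.** A *polyhedron* is a finite union of convex polytopes in $\mathbb{R}^n$; in particular, it is compact. A function on a polyhedron is CPWL if it is affine on each simplex of some triangulation. Its *support* is the closure of the set where it is non-zero. A function on a cone is *homogeneous* if $F(tx)=tF(x)$ for all $t\ge0$.

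We use the following facts without further mention.

(a) A CPWL function on a polyhedron extends to a CPWL function on $\mathbb{R}^n$ that is supported in any prescribed neighborhood of the original support. If the support is covered by open sets, then the function is a finite sum of CPWL functions, each supported in one of them. Both statements follow by expanding in the hat functions of a fine triangulation.

(b) If $A\colon\mathbb{R}^n\to\mathbb{R}^r$ is affine and $\phi$ is CPWL, then $\phi\circ A$ has arity at most $r+1$, by [1].

(c) Let $D_pF(v):=\lim_{t\downarrow0}(F(p+tv)-F(p))/t$. If $F$ is a maximum of affine functions, then $D_pF$ is the maximum of the linear parts of those that are maximal at $p$. Hence $D_p$ does not increase the arity, and a homogeneous function of arity at most $k$ is a linear combination of maxima of $k$ linear forms.

**Lemma II.2.** *Let $F$ be a homogeneous function on $\mathbb{R}^n$ of arity at most $k$, where $k\ge2$. If $F(-x)=(-1)^{k+1}F(x)$, then $F$ has arity at most $k-1$.*

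*Proof.* For a finite set $N$ of linear forms, inclusion-exclusion gives

$$\min N=\sum_{\emptyset\ne S\subseteq N}(-1)^{|S|+1}\max S.\tag{2}$$

Since $(\max N)(-x)=-(\min N)(x)$, it follows that $F(-x)-(-1)^kF(x)$ has arity at most $k-1$. This function is $\pm2F$. □

**Lemma II.3.** *Let $A\colon\mathbb{R}^n\to\mathbb{R}^r$ and $h_1,\dots,h_m\colon\mathbb{R}^n\to\mathbb{R}$ be affine, and let $w_1,\dots,w_m\in\mathbb{R}^r$. For any function $\phi$ on $\mathbb{R}^r$, the sum*

$$\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\,\phi\Big(Ax+\sum_{i\in S}h_i(x)w_i\Big)$$

*vanishes wherever one of the $h_i$ vanishes.*

*Proof.* If $h_i(x)=0$, then the terms for $S$ and $S\cup\{i\}$ cancel, for all $S\not\ni i$. □

## III. The sharp bound

**Theorem III.1.** *Every polyhedron $X\subset\mathbb{R}^n$ of dimension $d$ satisfies $d+1\le a(X)\le d+2$.*

*Proof.* For the lower bound, choose affine coordinates centered at an interior point of a $d$-simplex in $X$, and extend $\max(0,x_1,\dots,x_d)$ from this simplex to $X$. Applying $D_0$ to a representation with $d$ arguments would contradict [2], [3].

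We prove the upper bound by induction on $d$, starting with the empty set. By [1], we may assume that $n>d+1$. Cover $X$ by distinct affine subspaces $H_1,\dots,H_m$ of dimension $d$. A generic linear map $A\colon\mathbb{R}^n\to\mathbb{R}^{d+1}$ is injective on each $H_i$, and the hyperplanes $AH_i$ are distinct. Hence the polyhedron

$$Y:=X\cap A^{-1}\Big(\bigcup_{i\ne j}AH_i\cap AH_j\Big)$$

has dimension less than $d$.

Let $F$ be CPWL on $X$. By induction, some $G$ of arity at most $d+1$ agrees with $F$ on $Y$. Two distinct points of $X$ with the same image under $A$ both lie in $Y$, where $F-G=0$. Therefore $F-G=\phi\circ A$ on $X$, for a CPWL function $\phi$ on $AX$. So $F$ has arity at most $d+2$. □

The standard witness on $\mathbb{R}^{d+1}$ keeps its arity after restriction to only three hyperplanes.

**Theorem III.2.** *For $d\ge1$, the function $F=\max(0,x_1,\dots,x_{d+1})$ has arity exactly $d+2$ on the $d$-dimensional polyhedron*

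$$Y_d:=\{x\in[-1,1]^{d+1}\mid x_1x_2(x_1-x_2)=0\}.$$

*Proof.* Let $Z:=\{x\mid x_1=x_2=0\}\cong\mathbb{R}^{d-1}$, and pad the vectors $v_i$ of Example I.1 with zeros. For a CPWL function $G$ on $\mathbb{R}^{d+1}$ and $z\in Z$, put

$$\delta_G(z):=\sum_{i=1}^3\big(D_zG(v_i)-D_zG(-v_i)\big).$$

For $z$ near the origin, this depends only on the restriction of $G$ to $Y_d$. We have $\delta_F(z)=1$ if all $d-1$ coordinates of $z$ are negative, and $\delta_F(z)=0$ if one is positive.

Let $G$ be a maximum of $d+1$ affine functions. Their linear parts agree on some vector $u\ne0$. We consider two cases.

*Case 1:* $u\in Z$. Then $\delta_G$ is invariant under translations along $u$.

*Case 2:* $u\notin Z$. For almost all $z\in Z$, the arguments that are maximal at $z$ agree on all of $Z$. Their differences vanish on the hyperplane $Z+\mathbb{R}u$, so they are proportional. Then $D_zG$ is a linear function plus an even function, and $\delta_G(z)=0$.

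Suppose that $F$ has arity at most $d+1$ on $Y_d$. Then, almost everywhere near the origin, $\delta_F$ is a sum of functions that are invariant along non-zero vectors $u_1,\dots,u_m\in Z$, respectively. Choose a linear form $\xi$ on $Z$ with positive coefficients and with all $\xi(u_i)\ne0$. Rescale the $u_i$ so that they are short and $\xi(u_i)>0$. Then

$$\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\,\delta_F\Big(z+\sum_{i\in S}u_i\Big)=0$$

for almost all $z$ near the origin. But if $z$ has negative coordinates and is sufficiently short, the term for $S=\emptyset$ is $1$ and all other terms are $0$. This is a contradiction. □

The last step is a variant of the support argument in [4, Lemma II.15].

## IV. Hyperplanes in general position

Let $V_n:=\{(x_0,\dots,x_n)\mid x_0+\dots+x_n=0\}$. We call the hyperplanes $x_j=0$ its *walls*. For $n\ge2$, we define

$$X_n:=\{x\in V_n\cap[-1,1]^{n+1}\mid x_0x_1\cdots x_n=0\}.$$

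This polyhedron has dimension $n-1$. For $n\ge3$, no three walls share a subspace of codimension two, so the configuration of Theorem III.2 does not occur. We construct a different obstruction.

Deleting the coordinate $x_j$ identifies the $j$-th wall with $V_{n-1}$. Let $\partial_j$ denote restriction to this wall, and put $\partial:=\sum_j(-1)^j\partial_j$. Then $\partial\partial=0$. Let $O_n$ be the space of odd homogeneous CPWL functions on $V_n$. A homogeneous function $G$ is *linear along* $p\ne0$ if $G(x+sp)=G(x)+sG(p)$ for all $x$ and all $s\in\mathbb{R}$.

**Lemma IV.1.** *Let $\chi_1,\chi_2,\dots\colon\mathbb{R}^\times\to(\mathbb{R},+)$ be group homomorphisms, and set $\chi_k(0):=0$. There are linear functionals $\alpha_k$ on $O_{2k-1}$ and $\beta_k:=\alpha_k\circ\partial$ on $O_{2k}$, depending only on $\chi_1,\dots,\chi_{k-1}$, with the following properties:*

*(a) $\alpha_1(G)=G(-1,1)$.*

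*(b) If $G\in O_{2k+1}$ is linear along $p$, then*

$$\alpha_{k+1}(G)=\sum_{j=0}^{2k+1}(-1)^j\beta_k(\partial_jG)\,\chi_k(p_j).\tag{3}$$

*(c) $\beta_k$ vanishes on functions of arity at most $2k$.*

*Proof.* *Base:* We have $\beta_1(F)=F(0,-1,1)-F(-1,0,1)+F(-1,1,0)$. This vanishes for linear $F$, so (c) follows from Lemma II.2.

*Step:* Suppose that $\beta_k$ has been constructed. Denote the right side of Eq. (3) by $s_p(G)$. Since $\beta_k\circ\partial=0$, it does not change when $p$ is rescaled. By (c), it vanishes if $G$ has arity at most $2k$.

By Lemma II.2, every element of $O_{2k+1}$ is a linear combination of odd parts of maxima of $2k+1$ linear forms. Each of these is linear along some vector. To see that Eq. (3) defines a functional, consider a relation $\sum_pG_p=0$, where the vectors $p$ are pairwise non-parallel and $G_p\in O_{2k+1}$ is linear along $p$. Applying $D_p$ gives

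$$G_p=-\sum_{q\ne p}D_pG_q.$$

The function $D_pG_q$ is linear along both $p$ and $q$, so it is a linear form plus a function of $2k-1$ linear forms. Thus $G_p$ has arity at most $2k$, and $s_p(G_p)=0$. Hence $\alpha_{k+1}$ is well defined. It vanishes on functions of arity at most $2k$.

It remains to prove (c) for $\beta_{k+1}$. By Lemma II.2, an element of $O_{2k+2}$ of arity at most $2k+2$ has arity at most $2k+1$. So it is a sum of functions $\phi\circ A$, with $A\colon V_{2k+2}\to\mathbb{R}^{2k}$ linear and $\phi$ odd, homogeneous and CPWL. Fix $\phi$. For a linear map $B\colon V_{2k}\to\mathbb{R}^{2k}$, put

$$c(B):=\beta_k(\phi\circ B)\,\chi_k(\det B),$$

where the determinant refers to the basis $e_i-e_0$. Every linear map $A'\colon V_{2k+1}\to\mathbb{R}^{2k}$ satisfies

$$\alpha_{k+1}(\phi\circ A')=\sum_j(-1)^jc(\partial_jA').$$

Indeed, both sides vanish if $A'$ is not surjective. Otherwise, by Cramer's rule, its kernel is spanned by a vector $p$ with $p_j=\pm\det\partial_jA'$. The identity is then Eq. (3), because $\chi_k(-1)=0$. Consequently,

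$$\beta_{k+1}(\phi\circ A)=\sum_{i,j}(-1)^{i+j}c(\partial_j\partial_iA)=0,$$

since the terms cancel in pairs. □

**Lemma IV.2.** *The homomorphisms $\chi_k$ can be chosen such that $\beta_k\ne0$ for all $k$.*

*Proof.* Write $F^-(x):=F(x)-F(-x)$. For a set $N$ of linear forms, let

$$[N]:=\max N+\min N=(\max N)^-=(\min N)^-.$$

For a basis $\Lambda$ of the linear forms on a vector space, let $\theta_\Lambda:=\max(0,\min\Lambda)$. Then

$$\theta_\Lambda^-=[\Lambda]-[\Lambda\cup\{0\}].\tag{4}$$

We show by induction that there is a basis $\Lambda=\{\lambda_1,\dots,\lambda_{2k-1}\}$ on $V_{2k-1}$ such that $\alpha_k(\theta_\Lambda^-)\ne0$ and the support of $\theta_\Lambda$ meets the walls only in the origin. For $k=1$, any basis will do. Given $\Lambda$, we first prove $\beta_k\ne0$ and then choose $\chi_k$.

*Step 1:* Regard $V_{2k-1}$ as the wall $x_0=0$ of $V_{2k}$, extend the $\lambda_i$ linearly, and put $\sigma:=\sum_i\lambda_i$. For large $K$, consider the basis

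$$\Lambda':=\{\lambda_1-Kx_0,\ \dots,\ \lambda_{2k-1}-Kx_0,\ 2\sigma+K^2x_0\}.$$

We have $\partial_0\theta_{\Lambda'}=\theta_\Lambda$. Non-zero points in the support of $\theta_{\Lambda'}$ satisfy $\sigma>0$, $|x_0|\le2\sigma/K$ and $\lambda_i\ge-2\sigma/K$. So, for large $K$, they lie on no wall other than $x_0=0$. It follows that $\beta_k(\theta_{\Lambda'}^-)=\alpha_k(\theta_\Lambda^-)\ne0$.

Let $L=\{\ell_0,\dots,\ell_{2k}\}$ be obtained from $\Lambda'\cup\{0\}$ by subtracting the mean of these forms. By Eq. (4) and Lemma IV.1(c), $\beta_k([L])\ne0$. The set $\{\max L\le1\}$ is a simplex. Label its vertices $u_0,\dots,u_{2k}$ so that $\ell_j(u_i)=1$ for $j\ne i$.

No $u_i$ lies on a wall. Indeed, all but one of the forms in $\Lambda'\cup\{0\}$ agree at $u_i$, so $u_i$ or $-u_i$ is in the support of $\theta_{\Lambda'}$. This excludes every wall except $x_0=0$. On that wall, any $2k$ of the forms $0,\lambda_1,\dots,\lambda_{2k-1},2\sigma$ agree only at the origin.

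*Step 2:* Regard $V_{2k}$ as the wall $x_0=0$ of $V_{2k+1}$. Let $\mathbb{K}$ be the field generated by the coordinates of the $u_i$. Choose reals $p_1,\dots,p_{2k}$ and then a small $t>0$, all algebraically independent over $\mathbb{K}$. Put

$$p:=(1,p_1,\dots,p_{2k},-1-p_1-\dots-p_{2k}),\qquad q_i:=p+tu_i.$$

Let $\Lambda''$ consist of the forms $\mu_i(x):=tx_0-\ell_i(x-x_0p)$. The support of $\theta_{\Lambda''}$ is the cone spanned by the $q_i$. As $t$ is small, it meets the walls only in the origin.

Apply the operation $F\mapsto F^-$ to Eq. (2) for $N=\Lambda''\cup\{0\}$, which has $2k+2$ elements. With Eq. (4), we obtain, modulo functions of arity at most $2k$,

$$2\theta_{\Lambda''}^-\equiv[\Lambda'']-\sum_i[N\setminus\{\mu_i\}].\tag{5}$$

Here $[\Lambda'']$ is linear along $p$, and $[N\setminus\{\mu_i\}]$ is linear along $q_i$. The numbers $c_j:=(-1)^j\beta_k(\partial_j[\Lambda''])$ sum to zero, and $c_0=-\beta_k([L])\ne0$. So $c_j\ne0$ for some $j\ge1$.

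The coordinates of $p$ and of the $q_i$ are non-zero polynomials of degree at most one in $\mathbb{K}[p_1,\dots,p_{2k},t]$. Apart from $p_j$ itself, none is divisible by $p_j$. For the $q_i$, this holds because, by Step 1, each coordinate either equals $1$ or involves $t$. Since $(\mathbb{R},+)$ is divisible, the $p_j$-adic valuation of $\mathbb{K}(p_1,\dots,p_{2k},t)$ extends to a homomorphism $\chi_k\colon\mathbb{R}^\times\to\mathbb{R}$. With this choice, Eqs. (3) and (5) give $2\alpha_{k+1}(\theta_{\Lambda''}^-)=c_j\ne0$. □

For the upper bound, we need to know how dilations act on possible obstructions. Let $\mathcal{Z}$ be the space of CPWL functions on $V_{n-1}$ that vanish on all walls. Let $\mathcal{B}\subseteq\mathcal{Z}$ consist of the functions $\partial_0G$, where $G$ has arity at most $n$ on $V_n$ and $\partial_jG=0$ for all $j\ge1$.

We use two standard facts [11], [12, Ch. 8].

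- The homology of a simplicial vector space is computed by its normalized complex $\bigcap_{j\ge1}\ker\partial_j$, with differential $\partial_0$.
- The diagonal of a multisimplicial vector space has the same homology as its total complex (Eilenberg–Zilber–Cartier).

The next lemma follows the cross-effect argument of Dold and Puppe [11].

**Lemma IV.3.** *For $f\in\mathcal{Z}$, the class of $x\mapsto f(sx)$ in $\mathcal{Z}/\mathcal{B}$ is a polynomial function of $s\in\mathbb{Q}$.*

*Proof.* The spaces $V_m$ form a cosimplicial vector space: cofaces insert a zero coordinate, and codegeneracies add two adjacent coordinates. Let $M_{m_1,\dots,m_n}$ be the space of functions of arity at most $n$ on $V_{m_1}\times\dots\times V_{m_n}$ that vanish whenever one of the $n$ vector variables is zero. This is an $n$-fold simplicial vector space. As $V_0=0$, its total complex is zero in degrees below $n$. Hence its diagonal has no homology in degree $n-1$.

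Since $\dim V_{n-1}=n-1$, the function $f$ has arity at most $n$. Therefore

$$\Phi(y_1,\dots,y_n):=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}f\Big(\sum_{i\in S}y_i\Big)$$

belongs to $M_{n-1,\dots,n-1}$. All its diagonal faces are zero, because $f$ vanishes on the walls. So there is $\Psi\in M_{n,\dots,n}$ whose zeroth diagonal face is $\Phi$ and whose other diagonal faces are zero. The function $G(x):=\Psi(s_1x,\dots,s_nx)$ shows that $x\mapsto\Phi(s_1x,\dots,s_nx)$ lies in $\mathcal{B}$, for all $s_1,\dots,s_n$.

Thus all $n$-th differences in $s$ of the class of $f(s\,\cdot)$ vanish at $s=0$. As the steps are arbitrary, they vanish at every $s$. The class is therefore a polynomial of degree less than $n$ on $\mathbb{Q}$. □

**Theorem IV.4.** *For $n\ge2$, we have $a(X_n)=n+1$ if $n$ is even, and $a(X_n)=n$ if $n$ is odd.*

*Proof.* By Theorem III.1, the value is $n$ or $n+1$.

Let $n=2k$, and choose $F\in O_n$ with $\beta_k(F)\ne0$. Suppose that $F$ agrees on $X_n$ with a function $G$ of arity at most $n$. Then the odd part of $D_0G$ has arity at most $n$ and agrees with $F$ on all walls. Since $\beta_k=\alpha_k\circ\partial$ depends only on the values on the walls, this contradicts Lemma IV.1(c).

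Now let $n$ be odd, and let $F$ be CPWL on $X_n$. The points of $X_n$ that lie on at least two walls form a polyhedron of dimension $n-2$. By Theorem III.1, after subtracting a function of arity at most $n$, we may assume that $F$ vanishes there. Then $F$ is a sum of CPWL functions, each vanishing on all walls but one. By symmetry, it suffices to show that every $f\in\mathcal{Z}$ agrees on $V_{n-1}\cap[-1,1]^n$ with an element of $\mathcal{B}$.

Write $f=f_1+f_2+f_3$, where $f_1$ and $f_2$ are the odd and even parts of $D_0f$. All three summands lie in $\mathcal{Z}$, and $f_3$ vanishes near the origin.

Extend $f_1$ from the wall $x_0=0$ by zero to the other walls of $V_n$, then homogeneously to $V_n$, and take the odd part. The result has arity at most $n$ by Lemma II.2, as $n$ is odd. So $f_1\in\mathcal{B}$.

We have $f_2(sx)=|s|f_2(x)$. Since $|s|$ is not a polynomial, Lemma IV.3 forces $f_2\in\mathcal{B}$.

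By Lemma IV.3 and interpolation, $f_3$ is congruent modulo $\mathcal{B}$ to a linear combination of functions $f_3(s\,\cdot)$ with arbitrarily small $s$. These vanish on $V_{n-1}\cap[-1,1]^n$. □

## V. Locally projectable polyhedra and graphs

Let $X\subset\mathbb{R}^n$ be a polyhedron of dimension $d\ge1$, with a fixed triangulation.

**Definition V.1.** The *flats* of $X$ are the affine hulls of the simplices and all their non-empty intersections. A point of $X$ is *generic* if it lies on no flat of dimension less than $d$. We call $X$ *locally projectable* if every point of $X$ has a neighborhood in $X$ on which some linear map $\mathbb{R}^n\to\mathbb{R}^d$ is injective.

Polygonal arcs and knots are locally projectable. So is the boundary of a convex polytope: near $p$, project along the direction from $p$ to an interior point. More generally, so is the boundary of any polyhedral Lipschitz domain.

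A local projection represents a function near one point, but it also creates unwanted values on distant parts of $X$. The following lemma is the main step in removing them. It holds for every polyhedron.

**Lemma V.2.** *A CPWL function on $X$ whose support consists of generic points has arity at most $d+1$.*

*Proof.* A generic point $p$ lies on exactly one flat $H$, and $X$ coincides with $H$ near $p$. It suffices to treat functions supported in a convex open neighborhood $U\subset X\cap H$ of $p$, which we choose in Step 2. Fix affine functions $h_1,\dots,h_m$ with $h_i(p)=1$, such that every flat other than $H$ lies in the zero set of one of them.

*Step 1: Simplex functions.* Let $\{0,\dots,d+1\}=P\sqcup Q$ with $P,Q\ne\emptyset$. For a tuple $\ell=(\ell_0,\dots,\ell_{d+1})$ of affine functions on $H$, put

$$\tau(\ell):=\max\Big(0,\ \min_{i\in P}\ell_i-\max_{j\in Q}\ell_j\Big).$$

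This function gives the lengths of the vertical fibers of

$$\Delta(\ell):=\{(x,y)\in H\times\mathbb{R}\mid \ell_j(x)\le y\le\ell_i(x)\text{ for all }i\in P,\ j\in Q\}.$$

Let $\Omega$ be the open set of tuples for which $\Delta(\ell)$ is a $(d+1)$-simplex contained in $U\times\mathbb{R}$. Every CPWL function supported in $U$ is a signed sum of functions $\tau(\ell)$ with $\ell\in\Omega$, for various $P,Q$. This is seen as in [8, Section 2]: take the cycle formed by the graph and by the zero section, and cone it from a generic point of $U\times\mathbb{R}$. We may therefore fix $P,Q$ and consider only these functions.

Take the quotient of the space of CPWL functions on $X\cap H$ by the restrictions of those functions of arity at most $d+1$ on $\mathbb{R}^n$ that vanish on all flats other than $H$. For an arbitrary tuple $\ell$, let $\gamma(\ell)$ be the class of

$$\tau(\ell)+(-1)^{d+1}\tau(-\ell)\tag{6}$$

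in this quotient. For $\ell\in\Omega$, the second summand is zero on $H$. So it suffices to prove that $\gamma=0$ on $\Omega$.

The expression (6) is a homogeneous function of the $d+1$ differences $\ell_i-\ell_0$. By Lemma II.2, it has arity at most $d+1$ in these variables. Write $\nabla_a\gamma(\ell):=\gamma(\ell)-\gamma(\ell+a)$. Extending $\ell$ affinely to $\mathbb{R}^n$ and using Lemma II.3, we get

$$\nabla_{h_1w_1}\cdots\nabla_{h_mw_m}\gamma=0\qquad\text{for all }w_1,\dots,w_m\in\mathbb{R}^{d+2}.\tag{7}$$

We say that a difference of $\gamma$ *vanishes locally* if, for each $\ell\in\Omega$, it vanishes on a neighborhood of $\ell$ whenever all its steps are sufficiently small. For $T\subseteq\{1,\dots,m\}$, let

$$\gamma_T:=\Big(\prod_{i\notin T}\nabla_{h_iw_i}\Big)\gamma.$$

*Step 2: If the $h_i$ with $i\in T$ do not span the affine functions on $H$, then $\gamma_T$ vanishes locally.* For $T=\emptyset$, this is Eq. (7). Let $T\ne\emptyset$. Embed $H$ as a hyperplane not containing the origin in a vector space $\hat H$, so that affine functions on $H$ become linear forms. Choose $e\in\hat H\setminus\{0\}$ with $h_i(e)=0$ for $i\in T$. Then $e$ is not parallel to $p$.

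As $X$ is compact, a non-empty open set of lines through the origin in the span of $p$ and $e$ misses $X\cap H$. After rescaling $e$, we can therefore choose an integer $K>0$ such that the lines $\mathbb{R}(p-te)$ miss $X\cap H$ for $1\le t\le1+m/K$. For $\nu\in\mathbb{N}^T$, put

$$h_\nu:=\sum_{i\in T}\nu_ih_i,\qquad A_\nu y:=y+h_\nu(y)\,e/K.$$

Then $A_\nu^{-1}p=p-|\nu|e/K$. We choose $U$ so small that, for $K\le|\nu|\le K+m$, no line through the origin meets both $U$ and $A_\nu(X\cap H)$. We do this for all of the finitely many $T$ at once.

Let $\ell\in\Omega$ and $w:=\ell(e)/K$. The subset of $\hat H$ where $\min_P\ell\ge\max_Q\ell$ is the cone over the projection of $\Delta(\ell)$, which lies in $U$. So, for $K\le|\nu|\le K+m$, both tuples $\pm\ell\circ A_\nu$ satisfy $\min_P<\max_Q$ throughout $X\cap H$. By compactness, $\gamma$ vanishes near $\ell\circ A_\nu=\ell+h_\nu w$. The same holds for $\gamma_T$ if its steps are small.

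Now take $w_i=w$ for $i\in T$ in Eq. (7). This expresses any value $\gamma_T(\ell')$ as a linear combination of values $\gamma_T(\ell'+h_\nu w)$ with $1\le|\nu|\le m$. Substitute repeatedly until only terms with $K\le|\nu|\le K+m$ remain. For $\ell'$ near $\ell$, all these terms vanish.

*Step 3: The second differences of $\gamma$ vanish locally.* We first show, by induction on $|T|$, that all differences of order $|T|$ of $\gamma_T$ vanish locally. By Step 2, we may assume that the $h_i$ with $i\in T$ span. Then a small step $a$ is a sum of small steps $h_iw_i$ with $i\in T$. Hence $\nabla_a\gamma_T$ is a sum of small translates of functions $\gamma_{T\setminus\{i\}}$, and the induction hypothesis applies. In particular, the differences of order $m$ of $\gamma$ vanish locally.

Suppose that the differences of order $k+1$ vanish locally, where $k\ge2$. Near a given tuple, $M(a_1,\dots,a_k):=\nabla_{a_1}\cdots\nabla_{a_k}\gamma$ is then independent of the base point, and hence additive in each small step. For rational $s$ slightly less than $1$, scaling all steps by $s$ therefore multiplies $M$ by $s^k$. It also multiplies $M$ by $s$, because $\gamma(s\ell)=s\gamma(\ell)$. So $M=0$, and the order can be lowered to two.

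*Step 4: Cutting a simplex.* By Step 3, the germ $L$ at $a=0$ of $a\mapsto\gamma(\ell+a)-\gamma(\ell)$ is additive. It is the same for all $\ell$ in a connected component of $\Omega$.

Choose $i\in P$ and $j\in Q$. Let $\ell'$ and $\ell''$ arise from $\ell$ by replacing $\ell_i$, respectively $\ell_j$, with $(\ell_i+\ell_j)/2$. Then $\Delta(\ell')$ and $\Delta(\ell'')$ are the two simplices into which the hyperplane $y=(\ell_i+\ell_j)/2$ cuts $\Delta(\ell)$. Thus

$$\gamma(\ell)=\gamma(\ell')+\gamma(\ell'').$$

The segments from $\ell$ to $\ell'$ and to $\ell''$ lie in $\Omega$. If $a$ changes only an entry different from $i$ and $j$, we conclude that $L(a)=2L(a)$, so $L(a)=0$.

As $d+2\ge3$, every entry with at most one exception can be treated in this way. The exception is covered because adding the same function to all entries leaves $\gamma$ unchanged. Hence $L=0$, and $\gamma$ is locally constant on $\Omega$. Finally, $\gamma(s\ell)=s\gamma(\ell)$ gives $\gamma=0$ on $\Omega$. □

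**Theorem V.3.** *If $X$ is locally projectable, then $a(X)=d+1$.*

*Proof.* We show, by descending induction on $s=d,\dots,0$, that $F$ has arity at most $d+1$ whenever its support misses all flats of dimension less than $s$. The case $s=d$ is Lemma V.2.

Let $s<d$. It suffices to treat functions supported in a small neighborhood of a point $p\in X$ that lies on no flat of dimension less than $s$. By induction, we may assume that $p$ lies on a flat $E$ of dimension $s$, which is then unique.

Near $p$, the set $X$ equals $p+C$ for a finite union $C$ of polyhedral cones. A linear map is injective on $X$ near $p$ exactly when its kernel meets the closed cone $C-C$ only in the origin. This is an open condition. So there is a linear map $A\colon\mathbb{R}^n\to\mathbb{R}^d$ that is injective on $X$ near $p$ and also on every flat.

Choose affine functions $h_1,\dots,h_m$ with $h_i(p)=1$, such that every flat not containing $p$ lies in the zero set of one of them. Let $W$ be a closed cube centered at $p$ such that all $h_i$ are positive on $W$ and $A$ is injective on $X\cap W$. Then $E$ is the only flat of dimension at most $s$ that meets $W$.

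Take $w\in\mathbb{R}^d$ not parallel to $AE$, and put $A_Sx:=Ax+\sum_{i\in S}h_i(x)w$. If $w$ is short enough, then $Ap$ has an open neighborhood $W'$ such that

$$A_S^{-1}(W')\cap H\subset\operatorname{int}W$$

for all $S$ and all flats $H$ through $p$. For $S\ne\emptyset$, the compact set $A_S(E\cap W)$ misses $AE$. Shrink $W'$ so that it misses these sets.

Let $F$ be supported in $\operatorname{int}W\cap A^{-1}(W')$. Then $F=\phi\circ A$ on $X\cap W$, for a CPWL function $\phi$ supported in $W'$. The function

$$G:=\sum_S(-1)^{|S|}\phi\circ A_S$$

has arity at most $d+1$. It vanishes on $X\setminus W$, by Lemma II.3 and the choice of $W'$. On $X\cap W$, the difference $G-F$ consists of the terms with $S\ne\emptyset$, which vanish near $E\cap W$. So the support of $F-G$ on $X$ misses all flats of dimension at most $s$, and the induction hypothesis applies. □

In dimension one, the obstruction of Example I.1 is essentially the only one. For $p\in X$, let $\mathcal{V}_p$ be the set of unit vectors $v$ such that $X$ contains $[p-\varepsilon v,p+\varepsilon v]$ for some $\varepsilon>0$.

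**Theorem V.4.** *Let $\dim X=1$. A CPWL function $F$ on $X$ has arity at most two if and only if, for every $p\in X$, the function*

$$v\mapsto D_pF(v)-D_pF(-v),\qquad v\in\mathcal{V}_p,\tag{8}$$

*is the restriction of a linear form. In particular, $a(X)=3$ if and only if, at some point $p$, the distinct lines $\mathbb{R}v$ with $v\in\mathcal{V}_p$ are linearly dependent.*

*Proof.* A maximum of two affine functions satisfies the condition, so it is necessary.

Conversely, let $F$ satisfy the condition, and let $R$ be the finite set of non-generic points of $X$. Fix $p\in R$, and let $v$ range over the unit directions in which $X$ leaves $p$. Suppose that numbers $c_v$ satisfy

$$\sum_vc_v\max(0,\lambda(v))=0$$

for all linear forms $\lambda$ that are injective on $R$. By continuity, this holds for all $\lambda$. Differentiability in $\lambda$ across the hyperplanes $\lambda(v)=0$ forces $c_v=0$ for $v\notin\mathcal{V}_p$, and $c_{-v}=-c_v$ for $v\in\mathcal{V}_p$. The identity then reduces to $\sum_vc_vv=0$. By the condition on $F$, it follows that $\sum_vc_vD_pF(v)=0$.

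By linear duality, $F$ agrees on $X$ near $p$ with a linear combination of a constant and functions $\max(0,\lambda(x-p))$, with $\lambda$ injective on $R$. Each term is a univariate function of such a $\lambda(x-p)$. Modify these univariate functions away from zero so that the terms vanish near $R\setminus\{p\}$, and subtract the result from $F$. After doing this for all $p\in R$, the remainder vanishes near $R$, and Lemma V.2 applies.

The last assertion follows from Theorem III.1, since the derivatives $D_pF(v)$ at a given point can be prescribed arbitrarily. □

**Corollary V.5.** *On a polyhedron of dimension $d$, every CPWL function is computed by a network with one hidden layer of maxout units of rank $d+2$. Rank $d+1$ suffices if the polyhedron is locally projectable. For $d=1$, a CPWL function is computed by a ReLU network with one hidden layer if and only if all the functions (8) are restrictions of linear forms. In particular, this holds for every CPWL function on a polygonal arc or knot.*

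*Proof.* One hidden layer of maxout units of rank $k$ computes exactly the functions of arity at most $k$. One hidden ReLU layer computes exactly those of arity at most two. Now apply Theorems III.1, V.3 and V.4. □
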